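\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\usepackage{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\ES}{ES}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\id}{id}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\alph{enumi})}

\begin{document}
\title[Sharp moduli of continuity in dynamic reinsurance]{Sharp moduli of continuity for the cost of capital in dynamic reinsurance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Glauner's discrete-time reinsurance model, the optimal infinite-horizon cost of capital is known to be lower semicontinuous in the surplus. We determine how far this can be improved under a budget constraint and the expected premium principle. Let $\beta$ be the discount factor, $\alpha$ the confidence level, $\theta$ the safety loading and $K=1/((1-\alpha)(1+\theta))$, and suppose $\beta K>1$. Under Expected Shortfall, the worst-case modulus of continuity has order $\delta^\gamma$ with $\gamma=\log(1/\beta)/\log K$. If claims and premium income are independent, it drops to exactly $\delta(\log\frac1\delta)^{\log_2(\beta K)}$ for claim densities of bounded variation and to $\delta$ for bounded hazard rates. The result for densities extends, in a slightly less precise form, to all spectral risk measures with bounded spectrum and to a whole scale of smoothness classes. Under Value-at-Risk there is no such gain: for every bounded claim density, some deterministic income yields the exponent $\gamma$. We also show that, in the worst case, the cost of capital cannot be estimated from $n$ claims faster than $n^{-\gamma/2}$. Under Value-at-Risk this holds even for exponential claims with unknown mean, where Expected Shortfall admits the rate $n^{-1/2}$.
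\end{abstract}
\maketitle

{\small
\noindent\textsc{Key words:} Optimal reinsurance, cost of capital, budget constraint, modulus of continuity, minimax lower bound

\noindent\textsc{AMS subject classifications:} 91G05, 91G70, 90C40, 62C20}

\section{Introduction}

Choosing reinsurance so as to minimize a capital requirement has been a standard actuarial problem since \citet{CaiTan2007}. For a single period, \citet{ChiTan2013} showed that layer treaties are optimal under Value-at-Risk and Expected Shortfall. \citet{Glauner2020} proposed a multi-period version based on the recursive risk measures of \citet{BauerleGlauner2022}. For coherent risk measures, he proved that the optimal infinite-horizon cost of capital $J$ solves a Bellman equation and is decreasing and lower semicontinuous in the surplus. He also found that $J$ is affine if reinsurance may be bought on credit.

Under a budget constraint, lower semicontinuity says nothing about how much a small error in the surplus or in the claim distribution can change $J$. Such errors can be amplified. At confidence level $\alpha$ and safety loading $\theta$, one unit of reinsurance premium may remove up to $K=1/((1-\alpha)(1+\theta))$ units of risk, and the capital saved in this way buys more cover in the next period. The discount factor $\beta$ does not compensate for this when $\beta K>1$.

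Our aim is to find the best possible bounds on
\[ \omega(\delta)=\sup_{x\in\R}\big(J(x)-J(x+\delta)\big) \]
under the expected premium principle. For $\beta K>1$ and $\gamma=\log(1/\beta)/\log K\in(0,1)$ they are listed below. Every model in a row obeys the bound, and some model in the row attains its order. Claims and premium income are independent in the second and third rows, and the income is deterministic in the fourth.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
 & Claims & Order of $\omega(\delta)$ & Attained by\\ \hline
$\ES_\alpha$ & arbitrary & $\delta^\gamma$ & a two-point law\\
$\ES_\alpha$ & density of bounded variation & $\delta(\log\frac1\delta)^{\log_2(\beta K)}$ & the uniform law\\
$\ES_\alpha$ & bounded hazard rate & $\delta$ & every such law\\
$\VaR_\alpha$ & bounded density & $\delta^\gamma$ & every such law\\ \hline
\end{tabular}
\end{center}

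\noindent In the first, second and fourth rows, the income has to be chosen suitably to attain the bound. The second row is the central result. We extend it to all spectral risk measures with bounded spectrum and to smoothness classes given by an arbitrary concave modulus. In that generality we obtain the exact worst-case asymptotics of $\log(\omega(\delta)/\delta)$.

The first row has a close precedent. In risk-neutral Markov Decision Processes, value functions are Lipschitz continuous if $\beta L<1$, where $L$ is a Lipschitz constant of the transition law, see \citet{Hinderer2005}. This condition is also part of the central assumption behind the sample complexity bounds of \citet{Zhou2024}. For $\beta L>1$, \citet{Maran2023} proved that the value of a fixed Lipschitz policy is H\"older continuous for all exponents below $\log(1/\beta)/\log L$. They used a clipped linear map as a counterexample to Lipschitz continuity, and obtained better bounds after convolution with a noise density. Our first row adapts their mechanism, and our two-point example has essentially their dynamics.

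The second and third rows need a different argument, because the insurer controls the noise. With deterministic income, a stop-loss treaty puts an atom into the law of the next surplus, however smooth the claims are. We compare two insurers with slightly different capital. The poorer one copies the treaty of the richer one and saves the missing premium by giving up the \emph{top} of the cover. Apart from a constant, their surpluses then differ only where the poorer one retains every additional unit of loss, and there the density is still visible. As these scenarios may be rare, the smoothing is only partial. Iterating it produces the logarithm. Value-at-Risk looks at a single scenario and is not smoothed at all.

The same distinction governs estimation. In static optimization, Value-at-Risk is known to be less robust than Expected Shortfall \citep{Embrechts2022}. For static reinsurance, \citet{WangBolviken2019} found that a treaty based on estimated parameters typically loses $O(n^{-1})$, but may lose order $n^{-1/2}$ under Value-at-Risk. We study estimation of the optimal value and show that in the dynamic model even $n^{-1/2}$ can be out of reach.

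Sections \ref{sec:risk} and \ref{sec:model} introduce the risk measures and the model. Section \ref{sec:arbitrary} treats arbitrary claims, and Section \ref{sec:density} contains the upper and lower bounds for claims with a density. Estimation is the subject of Section \ref{sec:estimation}. We close with two examples in Section \ref{sec:examples}.

\section{Risk measures and premium principles}\label{sec:risk}

All random variables are defined on an atomless probability space, and risk measures are applied to losses. We write $S_X$ for the survival function and $F_X^{-1}$ for the lower quantile function of $X$. Monotonicity is meant in the weak sense. The symbol $\asymp$ means that the ratio of both sides stays between two positive constants, which may depend on the model, as $\delta\downarrow0$ or $n\to\infty$.

Reinsurance is priced by the expected premium principle $\pi(X)=(1+\theta)\E[X]$ with $\theta\geq0$. A risk measure is \emph{coherent} if it is monotone, translation invariant, positive homogeneous and subadditive.

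\begin{assumption}\label{ass:rho}
$\rho:L^1\to\R$ is law-invariant and coherent, and there is a constant $\Lambda>1+\theta$ such that $\rho(X)\leq\Lambda\E[X]$ for all $X\in L^1_+$.
\end{assumption}

We call $K=\Lambda/(1+\theta)>1$ the \emph{leverage}, since $\rho\leq K\pi$ on $L^1_+$. Subadditivity and monotonicity give
\begin{equation}\label{eq:L1}
|\rho(X)-\rho(X')|\leq\Lambda\E|X-X'|,
\end{equation}
so $\rho$ has the Fatou property.

The main examples are the \emph{spectral risk measures} $\rho_\phi(X)=\int_0^1F_X^{-1}(u)\phi(u)\,du$, whose spectrum $\phi$ is an increasing probability density on $(0,1)$. If $\phi$ is bounded, we always take $\Lambda=\sup\phi$ and assume $\Lambda>1+\theta$. Spectral risk measures are additive for comonotonic risks. Directly from the definition, for $u\in(0,1)$,
\begin{equation}\label{eq:tail}
\rho_\phi(X)\geq\phi(1-u)\E[X]\qquad\text{if }X\geq0\text{ and }\P(X>0)\leq u.
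\end{equation}
\emph{Expected Shortfall} $\ES_\alpha$, $\alpha\in(0,1)$, has spectrum $\mathbf 1_{[\alpha,1)}/(1-\alpha)$ and leverage $K=1/((1-\alpha)(1+\theta))$. \emph{Value-at-Risk} $\VaR_\alpha(X)=F_X^{-1}(\alpha)$ is not coherent and will be treated separately. For it we use the same constant $K$, again assumed to exceed one.

\section{Dynamic reinsurance model}\label{sec:model}

We use the stationary, budget-constrained model of \citet{Glauner2020} with discount factor $\beta\in(0,1)$. The claims and the premium income of each period are an independent copy of $(Y,Z)$, where $Y\in L^1_+$ and $Z\in L^\infty_+$. We describe a treaty by its ceded loss function $I$, which belongs to
\[ \F=\{I:\R_+\to\R_+\mid I(0)=0,\ I\text{ and }\id-I\text{ are increasing}\}. \]
The retained loss function $\id-I$ lies in $\F$ as well. Write $\pi(I)=\pi(I(Y))$. At surplus $x$, the affordable treaties and the next surplus are
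\[ D(x)=\{I\in\F:\pi(I)\leq x^+\},\qquad T(x,I)=x+Z-Y+I(Y)-\pi(I). \]
The Bellman operator is
\[ \T V(x)=\inf_{I\in D(x)}\rho\big(-T(x,I)+\beta V(T(x,I))\big), \]
and $J_N=\T^N0$ is the optimal cost of capital for $N$ periods.

Under Assumption \ref{ass:rho}, Theorem 5.5 of \citet{Glauner2020} gives the following. The pointwise limit $J=\lim_NJ_N$ exists and is the optimal infinite-horizon cost of capital. It is decreasing and satisfies $\T J=J$, and the infimum is attained. With the increasing function $W(x)=x-\beta J(x)$, this reads
\begin{equation}\label{eq:bellman}
J(x)=\min_{I\in D(x)}\rho\big(-W(T(x,I))\big).
\end{equation}
For Value-at-Risk we define $J$ by the same limit, whose existence is shown in Lemma \ref{lem:explicit}.

Let $c_0=\rho(Y-Z)$, and let
\[ G=\sup_{I\in\F}\big\{c_0-\rho(Y-I(Y)-Z)-\pi(I)\big\} \]
be the largest one-period gain from reinsurance. Under Assumption \ref{ass:rho}, $0\leq G\leq\rho(Y)$.

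\begin{lemma}\label{lem:B}
Under Assumption \ref{ass:rho}, the function
\[ B(x)=\frac{c_0}{(1-\beta)^2}-\frac{x}{1-\beta}-J(x) \]
is increasing with values in $[0,G/(1-\beta)^2]$. In particular, $\omega(\delta)\geq\delta/(1-\beta)$.
\end{lemma}
\begin{proof}
If $V(x)=b-ax$ with $a\geq0$, the objective in $\T V(x)$ equals
\[ \beta b+(1+\beta a)\big(\rho(Y-I(Y)-Z)+\pi(I)-x\big). \]
Here $\rho(Y-I(Y)-Z)+\pi(I)$ is at least $c_0-G$, and it equals $c_0$ for $I=0$. Put $a_0=b_0=0$, $a_{N+1}=1+\beta a_N$ and $b_{N+1}=a_{N+1}+\beta b_N$. As $\T$ is monotone, induction gives
\[ (c_0-G)b_N\leq J_N(x)+a_Nx\leq c_0b_N. \]
Since $D(x)\subseteq D(x+\delta)$ and $T(x+\delta,I)=T(x,I)+\delta$, a second induction gives $J_N(x)-J_N(x+\delta)\geq a_N\delta$. Finally, $a_N\to(1-\beta)^{-1}$ and $b_N\to(1-\beta)^{-2}$.
\end{proof}

The next lemma is the comparison of two insurers described in the introduction.

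\begin{lemma}\label{lem:cut}
Let Assumption \ref{ass:rho} hold, $x\in\R$ and $\delta>0$. There are $c\in[0,\delta]$, $R\in\F$ with $\pi(R)=\delta-c$, $a\in\R$ and $X\in L^1$ such that $X=a+Z-Y$ on $\{R(Y)>0\}$ and
\[ J(x)-J(x+\delta)\leq\rho\big(W(X+R(Y)+c)-W(X)\big). \]
\end{lemma}
\begin{proof}
Let $I$ be optimal at $x+\delta$. If $I\in D(x)$, put $I'=I$. Otherwise, the intermediate value theorem yields $b\geq0$ such that $I'(y)=I(y\wedge b)$ has premium $x^+$. In both cases, $R=I-I'\in\F$ and $\pi(R)\leq(x+\delta)^+-x^+\leq\delta$.

Put $c=\delta-\pi(R)$ and $X=T(x,I')$. On $\{R(Y)>0\}$ we have $I'(Y)=I(b)$, so $X$ has the stated form. Moreover, $T(x+\delta,I)=X+R(Y)+c$. Thus $J(x)\leq\rho(-W(X))$ and $J(x+\delta)=\rho(-W(X+R(Y)+c))$. The assertion follows from subadditivity.
\end{proof}

In two cases the problem is deterministic. For Value-at-Risk, the reduction to layers is that of \citet{ChiTan2013} and \citet[Example 7.1]{Glauner2020}.

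\begin{lemma}\label{lem:explicit}
Let $Z\equiv z$, and suppose that either
\begin{enumerate}
\item[(i)] $\rho=\VaR_\alpha$ and $v=\VaR_\alpha(Y)$, or
\item[(ii)] $\rho=\ES_\alpha$ and $\P(Y=v)=q=1-\P(Y=0)$, where $v>0$ and $1-\alpha\leq q<1/(1+\theta)$.
\end{enumerate}
Put $\Gamma(x)=\max_{I\in D(x)}\{I(v)-\pi(I)\}$ and $\Phi(x)=x+z-v+\Gamma(x)$. Then $\Gamma$ is increasing, $(K-1)$-Lipschitz, zero on $\R_-$ and concave on $\R_+$, and its maximum is $G$. With $\Phi^m$ denoting the $m$-th iterate,
\begin{equation}\label{eq:series}
J(x)=-\sum_{m=1}^\infty\beta^{m-1}\Phi^m(x).
\end{equation}
In case (ii), $\Gamma(x)=(k-1)\min\{x^+,v/k\}$ with $k=1/((1+\theta)q)$.
\end{lemma}
\begin{proof}
In both cases $\rho(h(Y))=h(v)$ for continuous increasing $h$, and $S_Y\geq1-\alpha$ on $[0,v)$. A treaty with $I(v)=v-a$ dominates the layer $y\mapsto\min\{(y-a)^+,v-a\}$. So only these layers matter for $\Gamma$. Their premium is $(1+\theta)\int_a^vS_Y$, and their gain is $\int_a^v(1-(1+\theta)S_Y)$. Let
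\[ a^*=\inf\{a\geq0:(1+\theta)S_Y(a)<1\}\leq v,\qquad\bar x=(1+\theta)\int_{a^*}^vS_Y. \]
Then $\Gamma=0$ on $\R_-$ and $\Gamma=G$ on $[\bar x,\infty)$. On $[0,\bar x]$ the whole budget is spent, on the layer whose deductible $a(x)$ solves $(1+\theta)\int_{a(x)}^vS_Y=x$. Hence, almost everywhere on $[0,\bar x]$,
\begin{equation}\label{eq:slope}
\Phi'(x)=1+\Gamma'(x)=\frac1{(1+\theta)S_Y(a(x))}\in[1,K],
\end{equation}
and this expression decreases in $x$. The properties of $\Gamma$ follow.

For continuous decreasing $V$ we now have $\T V=-\Phi+\beta V\circ\Phi$. By induction, $J_N=-\sum_{m=1}^N\beta^{m-1}\Phi^m$. This converges because $\Phi-\id$ is bounded.
\end{proof}

\section{Cost of capital with arbitrary claims}\label{sec:arbitrary}

For $k>1$ write $\gamma_k=\log(1/\beta)/\log k$, so that $\gamma=\gamma_K$. Define
\[ \bar\omega(\delta)=\frac1{1-\beta}\Big(\delta+\sum_{j=0}^\infty\beta^j\min\{(K-1)K^j\delta,G\}\Big). \]

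\begin{theorem}\label{thm:general}
\begin{enumerate}
\item Under Assumption \ref{ass:rho}, and also for $\rho=\VaR_\alpha$ with deterministic income, $\omega\leq\bar\omega$.
\item Let $\rho=\ES_\alpha$, $Z\equiv z>0$ and $\P(Y=z)=1-\alpha=1-\P(Y=0)$. Then $J(0)-J(\delta)=\bar\omega(\delta)$ for all $\delta\geq0$.
\item If $G>0$, then $\bar\omega(\delta)$ is of exact order $\delta$, $\delta\log(1/\delta)$ or $\delta^\gamma$ according as $\beta K<1$, $\beta K=1$ or $\beta K>1$.
\end{enumerate}
\end{theorem}

Under Assumption \ref{ass:rho}, we measure the distance from Lipschitz continuity by
\[ \eta(\lambda)=\sup_{\delta\geq0}\big(\omega(\delta)-\lambda\delta\big),\qquad\lambda\geq\frac1{1-\beta}. \]
By Lemma \ref{lem:B}, $0\leq\eta(\lambda)\leq G/(1-\beta)^2$. By definition,
\begin{equation}\label{eq:W}
0\leq W(x+t)-W(x)\leq(1+\beta\lambda)t+\beta\eta(\lambda),\qquad x\in\R,\ t\geq0.
\end{equation}

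\begin{proof}[Proof of Theorem \ref{thm:general}]
a) Let Assumption \ref{ass:rho} hold. Lemma \ref{lem:cut} and \eqref{eq:W} give
\[ J(x)-J(x+\delta)\leq(1+\beta\lambda)\big(c+K(\delta-c)\big)+\beta\eta(\lambda). \]
Therefore
\begin{equation}\label{eq:rec}
\eta\big(K(1+\beta\lambda)\big)\leq\beta\eta(\lambda).
\end{equation}
Starting from $\lambda=1/(1-\beta)$, we obtain after $n$ steps
\[ \omega(\delta)\leq\frac1{1-\beta}\Big(\delta+\sum_{j<n}\beta^j(K-1)K^j\delta+\sum_{j\geq n}\beta^jG\Big). \]
The infimum over $n$ is $\bar\omega(\delta)$.

In the setting of Lemma \ref{lem:explicit}, put $d_m=\Phi^m(x+\delta)-\Phi^m(x)$. Then
\begin{equation}\label{eq:d}
J(x)-J(x+\delta)=\sum_{m\geq1}\beta^{m-1}d_m=\frac1{1-\beta}\Big(\delta+\sum_{j\geq0}\beta^j(d_{j+1}-d_j)\Big).
\end{equation}
The properties of $\Gamma$ give $0\leq d_{j+1}-d_j\leq\min\{(K-1)d_j,G\}$, and hence $d_j\leq K^j\delta$. This proves the bound for Value-at-Risk.

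b) Here $\Phi(x)=x+\min\{(K-1)x^+,G\}$. For $x=0$ this gives $d_{j+1}-d_j=\min\{(K-1)K^j\delta,G\}$, and \eqref{eq:d} applies.

c) Split the series at the least $n$ with $(K-1)K^n\delta\geq G$. Then $n=\log(1/\delta)/\log K+O(1)$. The two parts have order $\delta\sum_{j<n}(\beta K)^j$ and $\beta^n\asymp\delta^\gamma$.
\end{proof}

\section{Cost of capital with a claim density}\label{sec:density}

\begin{assumption}\label{ass:density}
It holds $\beta K>1$, and $Y$ and $Z$ are independent. The restriction of the law of $Y$ to $(0,\infty)$ has a density $p$.
\end{assumption}

This assumption is in force throughout the section. It allows an atom at zero, as in compound Poisson models. Extend $p$ by zero to $\R$ and put
\[ \tau_p(h)=\sup_{|t|\leq h}\frac12\int_\R|p(y+t)-p(y)|\,dy. \]
For every density, $\tau_p(0+)=0$. If $p$ has bounded variation, then $\tau_p(h)=O(h)$.

The following lemma quantifies how much smoothing survives an arbitrary treaty.

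\begin{lemma}\label{lem:smooth}
Let $w:\R\to\R$ be measurable with $|w(y)-w(y')|\leq\lambda|y-y'|+\varepsilon$ for all $y,y'$, where $\lambda,\varepsilon>0$. Then for all $R\in\F$ and $\ell>0$,
\[ \E\big[w(Y-R(Y))-w(Y)\big]\leq\Big(\lambda+\frac\varepsilon\ell\Big)\E[R(Y)]+3\varepsilon\tau_p(\ell). \]
\end{lemma}
\begin{proof}
The usual Lipschitz regularization $w_1(y)=\inf_u\{w(u)+\lambda|y-u|\}$ is $\lambda$-Lipschitz and satisfies $w-\varepsilon\leq w_1\leq w$. Thus $w=w_1+\varepsilon(1-\psi)$ for a measurable $\psi$ with values in $[0,1]$. The part $w_1$ contributes at most $\lambda\E[R(Y)]$. Extend $R$ by zero to $\R$. Since the atom at zero contributes nothing, it remains to show
\begin{equation}\label{eq:psi}
\int\big(\psi(y)-\psi(y-R(y))\big)p(y)\,dy\leq\frac{\E[R(Y)]}\ell+3\tau_p(\ell).
\end{equation}

First replace $y-R(y)$ by $m(y)=y-\min\{R(y),\ell\}$. By Markov's inequality, this changes the integral by at most $\E[R(Y)]/\ell$. Next replace $p$ by $\tilde p(y)=\ell^{-1}\int_{y-\ell}^yp$. This changes it by at most $\int|p-\tilde p|\leq2\tau_p(\ell)$.

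The map $m:\R\to\R$ is increasing, $1$-Lipschitz and onto. Substitution therefore gives
\[ \int\psi\tilde p=\int(\psi\circ m)(\tilde p\circ m)\,m'\leq\int(\psi\circ m)(\tilde p\circ m). \]
As $y-\ell\leq m(y)\leq y$ and $\tilde p'(u)=(p(u)-p(u-\ell))/\ell$ almost everywhere, we obtain
\begin{align*}
\int(\psi-\psi\circ m)\,\tilde p&\leq\int\big(\tilde p(m(y))-\tilde p(y)\big)^+dy\leq\int\!\!\int_{y-\ell}^y\tilde p'(u)^-\,du\,dy\\
&=\int\big(p(u)-p(u-\ell)\big)^-du\leq\tau_p(\ell).
\end{align*}
This proves \eqref{eq:psi}.
\end{proof}

The constant $c$ in Lemma \ref{lem:cut} is not smoothed. The next lemma shows that it can be absorbed without increasing the slope $\lambda$. This is what keeps the exponents sharp.

\begin{lemma}\label{lem:absorb}
Let Assumption \ref{ass:rho} hold, $\lambda\geq1/(1-\beta)$ and $\varepsilon\geq0$. Suppose that
\[ \Lambda\,\E\big[W(a-Y+R(Y))-W(a-Y)\big]\leq\lambda\pi(R)+\varepsilon\qquad\text{for all }a\in\R,\ R\in\F. \]
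Then $\eta(\lambda)\leq\varepsilon/(1-\beta)$.
\end{lemma}
\begin{proof}
Use the notation of Lemma \ref{lem:cut}. By \eqref{eq:W} and $1+\beta\lambda\leq\lambda$,
\[ W(X+R(Y)+c)-W(X+R(Y))\leq\lambda c+\beta\eta(\lambda). \]
The remaining difference $W(X+R(Y))-W(X)$ is non-negative and vanishes on $\{R(Y)=0\}$. So it equals $W(a+Z-Y+R(Y))-W(a+Z-Y)$. Its risk is at most $\Lambda$ times its expectation. Conditioning on $Z$, we bound this by $\lambda(\delta-c)+\varepsilon$. Altogether,
\[ J(x)-J(x+\delta)\leq\lambda\delta+\beta\eta(\lambda)+\varepsilon. \]
Hence $\eta(\lambda)\leq\beta\eta(\lambda)+\varepsilon$, and $\eta(\lambda)$ is finite.
\end{proof}

Call an increasing function $\tau:(0,\infty)\to(0,\infty)$ with $\tau(0+)=0$ a \emph{gauge}. For $c>0$, choose $t_0>0$ with $c\tau(t_0)\leq1/2$ and define
\[ t_{n+1}=c\,t_n\tau(t_n),\qquad N^c_\tau(\delta)=\min\{n:t_n\leq\delta\},\qquad N_\tau=N^1_\tau. \]
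The map $u_c(t)=ct\tau(t)$ is increasing, so another choice of $t_0$ changes $N^c_\tau$ by a bounded amount only.

\begin{lemma}\label{lem:count}
For every gauge and every $c>0$, we have $N^c_\tau(\delta)/N_\tau(\delta)\to1$ and $N_\tau(\delta)=o(\log(1/\delta))$. If $\tau(h)=Lh^s$ near zero with $L,s>0$, then
\[ N^c_\tau(\delta)=\frac{\log\log(1/\delta)}{\log(1+s)}+O(1). \]
\end{lemma}
\begin{proof}
Let $0<c<C$ and $k\geq1$. Choose $t_0$ with $C\tau(t_0)\leq\min\{1/2,(c/C)^k\}$. For $t\leq t_0$, induction on $j$ and the monotonicity of $\tau$ give
\[ u_C^{j+1}(t)\leq(c/C)^{k-j}u_c^j(t),\qquad j=0,\dots,k. \]
Thus $u_C^{k+1}\leq u_c^k$ on $(0,t_0]$, and $N^c_\tau\leq N^C_\tau\leq(k+1)\lceil N^c_\tau/k\rceil$ for this starting point. As $N^c_\tau(\delta)\to\infty$ and $k$ is arbitrary, the first claim follows. The second holds because $t_{n+1}/t_n\to0$. For the third, $\xi_n=(cL)^{1/s}t_n$ satisfies $\xi_0<1$ and $\xi_{n+1}=\xi_n^{1+s}$ when $t_0$ is small.
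\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{ass:rho} and \ref{ass:density} hold.
\begin{enumerate}
\item If $\tau_p\leq\tau$ for a gauge $\tau$, then
\[ \omega(\delta)\leq\delta\,(\beta K)^{(1+o(1))N_\tau(\delta)}. \]
In particular, for every density, $\omega(\delta)=O(\delta^r)$ for all $r<1$.
\item If $\tau_p(h)\leq Lh^s$ with $s\in(0,1]$, then
\[ \omega(\delta)=O\big(\delta(\log\tfrac1\delta)^{\kappa_s}\big),\qquad\kappa_s=\frac{\log(\beta K)}{\log(1+s)}. \]
\item If $p\leq LS_Y$ on $(0,\infty)$, then $J$ is Lipschitz continuous with constant
\[ \frac K{1-\beta}\Big(1+\frac{\beta LG}{1-\beta}\Big). \]
\end{enumerate}
\end{theorem}
\begin{proof}
a), b) Put $C=3\beta\Lambda/(1-\beta)$ and let $t_{n+1}=Ct_n\tau(t_n)$ with $C\tau(t_0)\leq1/2$. By \eqref{eq:rec}, there is $\lambda_0\geq1/(1-\beta)$ with $\eta(\lambda_0)\leq t_0$. Define
\[ \lambda_{n+1}=K(1+\beta+\beta\lambda_n)\geq\frac1{1-\beta}. \]
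We claim that $\eta(\lambda_n)\leq t_n$ for all $n$. Suppose this holds for $n$. By \eqref{eq:W}, Lemma \ref{lem:smooth} applies to $w(y)=W(a-y)$ with constants $1+\beta\lambda_n$ and $\beta t_n$. With $\ell=t_n$ it gives
\[ \Lambda\,\E\big[W(a-Y+R(Y))-W(a-Y)\big]\leq\lambda_{n+1}\pi(R)+3\beta\Lambda t_n\tau(t_n). \]
Lemma \ref{lem:absorb} yields $\eta(\lambda_{n+1})\leq t_{n+1}$, which proves the claim.

Since $\beta K>1$, we have $\lambda_n=O((\beta K)^n)$. Taking $n=N^C_\tau(\delta)$ gives
\[ \omega(\delta)\leq\lambda_n\delta+t_n=O\big(\delta(\beta K)^{N^C_\tau(\delta)}\big). \]
Both parts now follow from Lemma \ref{lem:count}. For an arbitrary density one may use $\tau(h)=\tau_p(h)+h$.

c) We first show that for all $R\in\F$ and $t\in\R$,
\begin{equation}\label{eq:kolm}
\P(Y-R(Y)\leq t)-\P(Y\leq t)\leq L\,\E[R(Y)].
\end{equation}
For $t<0$ the left-hand side is zero. For $t\geq0$, the set $\{y>t:y-R(y)\leq t\}$ is a possibly empty interval with endpoints $t$ and $t'\leq\infty$. On it, $R(y)\geq y-t$. As $R$ is increasing, $R(y)\geq(y\wedge t'-t)^+$ for all $y$. Hence
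\[ L\,\E[R(Y)]\geq L\int_t^{t'}S_Y\geq\P(t<Y\leq t'), \]
which is \eqref{eq:kolm}. By taking limits, \eqref{eq:kolm} also holds for open half-lines.

By Lemma \ref{lem:B}, $W(x)=x/(1-\beta)+\beta B(x)+\text{const}$. The function $y\mapsto B(a-y)$ is decreasing with values in $[0,G/(1-\beta)^2]$. Integrating \eqref{eq:kolm} over its level sets gives
\[ \E\big[W(a-Y+R(Y))-W(a-Y)\big]\leq\Big(\frac1{1-\beta}+\frac{\beta LG}{(1-\beta)^2}\Big)\E[R(Y)]. \]
Apply Lemma \ref{lem:absorb} with $\varepsilon=0$.
\end{proof}

\begin{remark}
Theorems \ref{thm:general} a) and \ref{thm:upper} remain true under Assumption \ref{ass:rho}, with the same $K$, for every Wang premium principle with concave distortion, loading $\theta$ and $\pi(Y)<\infty$. Indeed, the proofs use only that $\pi(I(\cdot\wedge b))$ is continuous in $b$ and tends to $\pi(I)$, that $\pi(I)=\pi(I')+\pi(R)$, and that $\pi(R)\geq(1+\theta)\E[R(Y)]$.
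\end{remark}

We now show that parts a) and b) of Theorem \ref{thm:upper} cannot be improved. The proof does not require knowledge of the optimal policy.

\begin{theorem}\label{thm:lower}
Let $\rho=\rho_\phi$ be spectral with bounded spectrum, $\beta K>1$ and $Z\equiv1$. Let $1-Y$ have a distribution function $\tau$ which is continuous and concave on $[0,1]$, with $\tau(0)=0$ and $\tau(1)=1$. Then $\tau_p=\tau$ and
\[ J(0)-J(\delta)=\delta\,(\beta K)^{(1+o(1))N_\tau(\delta)}. \]
If $\rho=\ES_\alpha$ and $\tau(h)=h^s$ on $[0,1]$ with $s\in(0,1]$, then
\[ J(0)-J(\delta)\asymp\delta(\log\tfrac1\delta)^{\kappa_s}. \]
\end{theorem}
\begin{proof}
The variable $U=1-Y$ has a decreasing density on $(0,\infty)$, which gives $\tau_p=\tau$. So the upper bounds follow from Theorem \ref{thm:upper}. For the lower bounds, let
\[ \mu(r)=\inf_{0\leq x<x'\leq r}\frac{J(x)-J(x')}{x'-x}. \]
Lemma \ref{lem:B} shows that $\mu\geq1$. We claim that for $r\in(0,1)$ with $\tau(r)<1$,
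\begin{equation}\label{eq:mu}
\mu\Big(\frac{r\tau(r)}2\Big)\geq\frac{\beta\,\phi(1-\tau(r))}{1+\theta}\,\mu(r).
\end{equation}

Let $0\leq x<x'\leq r\tau(r)/2$, and let $I$ be optimal at $x$. With $c=x-\pi(I)\geq0$, the next surplus is $X=c+U+I(Y)\geq0$. Concavity gives $\E(r-U)^+=\int_0^r\tau\geq r\tau(r)/2\geq x'$. Therefore
\[ \E(r-X)^+\geq\E(r-U)^+-c-\E[I(Y)]\geq x'-x. \]
By continuity, there is $t\in(0,r]$ with $(1+\theta)\E(t-X)^+=x'-x$.

At surplus $x'$, cap the retained loss function $f=\id-I$ by passing to $\min\{f,1+c-t\}\in\F$. Since $X=1+c-f(Y)$, the additional cover is $(t-X)^+$ and costs exactly $x'-x$. So the new treaty is affordable at $x'$, and it leads to the surplus $X\vee t$.

Both $-W(X\vee t)$ and $W(X\vee t)-W(X)$ are decreasing functions of $X$. By \eqref{eq:bellman} and comonotonic additivity,
\[ J(x)-J(x')\geq\rho\big(W(X\vee t)-W(X)\big)\geq\beta\mu(r)\,\rho\big((t-X)^+\big). \]
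The second inequality uses $X\geq0$ and $t\leq r$. Finally, $(t-X)^+$ vanishes outside the event $\{U<r\}$, which has probability $\tau(r)$. Now \eqref{eq:tail} yields \eqref{eq:mu}.

Choose $t_0\in(0,1)$ with $\tau(t_0)<1$ and $\phi(1-\tau(t_0))>0$, and put $t_{n+1}=t_n\tau(t_n)/2$. For small $\delta$ and $n=N^{1/2}_\tau(\delta)-1$ we have $\delta<t_n$. Hence
\[ J(0)-J(\delta)\geq\delta\mu(t_n)\geq\delta\prod_{j<n}\frac{\beta\,\phi(1-\tau(t_j))}{1+\theta}. \]
The factors converge to $\beta K$. For Expected Shortfall they all equal $\beta K$. Lemma \ref{lem:count} completes the proof.
\end{proof}

Together with Theorem \ref{thm:general}, this identifies $\beta K=1$ as the threshold for Lipschitz continuity for every spectral risk measure with bounded spectrum. Under Value-at-Risk, a density brings no improvement over Theorem \ref{thm:general}.

\begin{theorem}\label{thm:var}
Let $\rho=\VaR_\alpha$, $\beta K>1$, $v=\VaR_\alpha(Y)>0$, and let $p$ be bounded. Then $0<G<v$. For every income $Z\equiv z\in(v-G,v]$, the map $\Phi$ has a unique fixed point $x^*\geq0$. Its right derivative $k\in(1,K]$ at $x^*$ depends continuously on $z$, and for $z=v$ we have $x^*=0$ and $k=K$. Whenever $\beta k>1$,
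\[ J(x^*)-J(x^*+\delta)\asymp\delta^{\gamma_k}. \]
In particular, $\omega(\delta)\asymp\delta^\gamma$ for $z=v$, and $J$ fails to be Lipschitz continuous for a whole interval of incomes.
\end{theorem}
\begin{proof}
We use the notation from the proof of Lemma \ref{lem:explicit}. The function $S_Y$ is Lipschitz continuous on $\R_+$ with $S_Y(v)=1-\alpha$. Hence $a^*<v$, $G>0$ and $v-G=a^*+\bar x>0$. By \eqref{eq:slope}, $\Phi'$ is Lipschitz continuous on $[0,\bar x]$, equals $K$ at zero and exceeds one on $[0,\bar x)$. Fixed points are the solutions of $\Gamma(x^*)=v-z$. This gives the statements on $x^*$ and $k$.

Let $d_m=\Phi^m(x^*+\delta)-x^*$. Concavity of $\Gamma$ on $\R_+$ gives $0\leq d_{m+1}-d_m\leq\min\{(k-1)d_m,G\}$, so $d_m\leq k^m\delta$. The upper bound follows from \eqref{eq:d} as in Theorem \ref{thm:general}, with $k$ in place of $K$.

For the lower bound, choose $C,\varepsilon>0$ such that
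\[ \Phi(x^*+d)-x^*\geq kd(1-Cd)\quad\text{for }0\leq d\leq\varepsilon,\qquad C\varepsilon\leq\tfrac12\min\{1,k-1\}. \]
For $\delta\leq\varepsilon/k$, let $m\geq1$ be the largest integer with $k^m\delta\leq\varepsilon$. Then
\[ d_m\geq k^m\delta\prod_{j<m}(1-Ck^j\delta)\geq k^m\delta\Big(1-\frac{C\varepsilon}{k-1}\Big)\geq\frac\varepsilon{2k}. \]
Moreover, $\beta^m\geq(\delta/\varepsilon)^{\gamma_k}$. The single term $\beta^{m-1}d_m$ in \eqref{eq:d} gives the lower bound.
\end{proof}

\section{Connection to statistical estimation}\label{sec:estimation}

Let $Z\equiv z$, and write $J^F$ and $\omega^F$ to indicate the dependence on the claim distribution $F$. Note that $F$ enters both the risk and the premium. We want to estimate $J^F$ from $n$ independent claims with empirical distribution function $F_n$.

The next result rests on the usual perturbation argument for contractions, cf.\ \citet[Theorem 2.4]{Zhou2024}. It needs regularity of only one of the two models, so it applies although $F_n$ is discrete.

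\begin{proposition}\label{prop:stable}
Let Assumption \ref{ass:rho} hold and put $C=(5+2\theta)\Lambda/(1-\beta)$. For claim distributions $F,\tilde F$ with finite means and $\varepsilon=\int|F-\tilde F|$,
\[ \|J^F-J^{\tilde F}\|_\infty\leq C\,\omega^F(\varepsilon). \]
Consequently, with $m_F=\int\sqrt{F(1-F)}$,
\begin{equation}\label{eq:plugin}
\E\|J^{F_n}-J^F\|_\infty\leq C(1+m_F)\,\omega^F(n^{-1/2}).
\end{equation}
\end{proposition}
\begin{proof}
We may assume $\varepsilon>0$. Couple the claims so that $\E|Y-\tilde Y|=\varepsilon$, and mark the objects of the second model by a tilde. For $I\in\F$ we have $|\pi(I)-\tilde\pi(I)|\leq(1+\theta)\varepsilon$.

Given $I\in D(x)$, remove a proportional part $R$ of $I$ with $\tilde\pi(R)=(\tilde\pi(I)-x^+)^+\leq(1+\theta)\varepsilon$. Then $I-R\in\tilde D(x)$. With $f=\id-I$, the surpluses $X=T(x,I)$ and $\tilde X=\tilde T(x,I-R)$ satisfy
\[ X-\tilde X=f(\tilde Y)-f(Y)+R(\tilde Y)+\tilde\pi(I)-\pi(I)-\tilde\pi(R). \]
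Hence $\E|X-\tilde X|\leq(4+2\theta)\varepsilon$. The same construction works with the roles of the models exchanged.

Since $\omega^F$ is increasing and subadditive,
\begin{equation}\label{eq:subadd}
\omega^F(t)\leq(1+t/\varepsilon)\,\omega^F(\varepsilon),\qquad t\geq0.
\end{equation}
By Lemma \ref{lem:B}, the modulus of continuity of $W=\id-\beta J^F$ is at most $t+\beta\omega^F(t)\leq\omega^F(t)$. So \eqref{eq:L1} gives
\[ \big|\rho(-W(X))-\rho(-W(\tilde X))\big|\leq(5+2\theta)\Lambda\,\omega^F(\varepsilon). \]
Therefore $\|\tilde\T J^F-J^F\|_\infty\leq(5+2\theta)\Lambda\,\omega^F(\varepsilon)$. The difference $J^F-J^{\tilde F}$ is bounded by Lemma \ref{lem:B}, and $\tilde\T$ shrinks supremum distances by the factor $\beta$. This proves the first claim.

For the second, use \eqref{eq:subadd} with $\varepsilon=n^{-1/2}$, together with $\E\int|F_n-F|\leq m_Fn^{-1/2}$.
\end{proof}

\begin{theorem}\label{thm:minimax}
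Let $\beta K>1$. The infima below run over all estimators $\hat J$ based on $n$ claims.
\begin{enumerate}
\item Let $\rho=\ES_\alpha$, $0<x<z$ and $M\geq z+(K-1)x$. Then
\[ \inf_{\hat J}\ \sup_{F\text{ on }[0,M]}\E_F|\hat J-J^F(x)|\asymp n^{-\gamma/2}. \]
\item Let $\rho=\VaR_\alpha$, and let $F^\sigma$ be exponential with mean $\sigma$. Fix $\sigma_0>0$ and take $z,x^*,k$ as in Theorem \ref{thm:var} for $F^{\sigma_0}$, with $\beta k>1$. Then there is $c>0$ such that for large $n$,
\[ \inf_{\hat J}\ \sup_{|\sigma/\sigma_0-1|\leq n^{-1/2}}\E_\sigma|\hat J-J^{F^\sigma}(x^*)|\geq c\,n^{-\gamma_k/2}. \]
\item For $\rho=\ES_\alpha$ and any $z\geq0$, in contrast, $\E_\sigma\|J^{F_n}-J^{F^\sigma}\|_\infty=O(n^{-1/2})$, uniformly for $\sigma$ in compact subsets of $(0,\infty)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound in a) follows from \eqref{eq:plugin} and Theorem \ref{thm:general}, since $G\leq M$ and $m_F\leq M$. Part c) follows from \eqref{eq:plugin} and Theorem \ref{thm:upper} c), with $L=1/\sigma$, $G\leq\Lambda\sigma$ and $m_F\leq2\sigma$.

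For the lower bounds we use Le Cam's two-point method in the following form \citep[Theorem 2.2]{Tsybakov2009}. Suppose that two claim distributions have Kullback--Leibler divergence at most $1/n$, and that the quantities to be estimated differ by $\Delta$. Then every estimator has mean absolute error at least $\Delta/(8e)$ under one of the two distributions. We index the two models by $0$ and $1$.

a) Put $v=z+(K-1)x\leq M$. Let $\P(Y=v)=q_i=1-\P(Y=0)$ with
\[ q_0=1-\alpha,\qquad q_1=q_0+\sqrt{\alpha(1-\alpha)/n}. \]
The divergence is at most $(q_1-q_0)^2/(q_0(1-q_0))=1/n$. For large $n$, Lemma \ref{lem:explicit} applies to both models, with $k_0=K$ and $K-k_1\asymp n^{-1/2}$. As $x<z$, we have $x<v/K$, and so
\[ \Phi_i(u)=k_iu-(K-1)x,\qquad0\leq u\leq x. \]
Thus $x$ is a fixed point of $\Phi_0$, while $d_m=x-\Phi_1^m(x)$ is increasing in $m$. We have $d_1=(K-k_1)x$, and $d_{m+1}\geq k_1d_m$ as long as $d_m\leq x$. Let $j\geq0$ be the least integer with $(K-k_1)k_1^j\geq1$. Then $d_{j+1}\geq x$, and \eqref{eq:series} gives, for large $n$,
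\[ \Delta\geq\beta^jx\geq\beta x\,(K-k_1)^{\gamma_{k_1}}. \]
Since $\gamma_{k_1}=\gamma+O(n^{-1/2})$, the right-hand side has order $n^{-\gamma/2}$.

b) Let $\sigma_1=r\sigma_0$ with $r=1-n^{-1/2}$. The divergence is $r-1-\log r\leq1/n$ for $n\geq4$. Let $v$ and $G$ refer to model $0$.

If $I$ is affordable in model $0$, then $y\mapsto rI(y/r)$ is affordable in model $1$ at the same surplus. Its premium and its retained Value-at-Risk are $r$ times those of $I$. In model $0$, the sum of these two quantities is at least $v-G>0$. Hence $\Phi_1\geq\Phi_0+\delta$ with $\delta=(v-G)n^{-1/2}$. By monotonicity, $\Phi_1^m(x^*)\geq\Phi_0^{m-1}(x^*+\delta)$ for $m\geq1$. Now \eqref{eq:series} gives
\[ \Delta\geq\beta\big(J^{F^{\sigma_0}}(x^*)-J^{F^{\sigma_0}}(x^*+\delta)\big). \]
By Theorem \ref{thm:var}, the right-hand side has order $n^{-\gamma_k/2}$.
\end{proof}

\section{Examples}\label{sec:examples}

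\begin{example}
Let $Y$ be uniform on $(0,1)$ and $\rho=\ES_\alpha$, as in \citet[Example 7.4]{Glauner2020}, but with an infinite horizon and $\beta K>1$. For $z=1$, Theorem \ref{thm:lower} gives
\[ J(0)-J(\delta)\asymp\delta\big(\log\tfrac1\delta\big)^{\log_2(\beta K)}. \]
By Theorem \ref{thm:upper}, no independent income produces a larger order. By \eqref{eq:plugin}, the empirical estimator has error $O(n^{-1/2}(\log n)^{\log_2(\beta K)})$. With the same claims, $\rho=\VaR_\alpha$ and $z=\alpha$, the increment has order $\delta^\gamma$ instead.

In Glauner's model, $\beta$ contains the cost of capital rate and is therefore small. Even so, $\beta K>1$ holds for realistic values. For $\beta=0.06$, $\alpha=0.995$ and $\theta=0.25$ we get $K=160$, $\beta K=9.6$, $\gamma\approx0.55$ and $\log_2(\beta K)\approx3.26$.
\end{example}

\begin{example}
Let $Y$ be exponential with mean one, $\rho=\VaR_\alpha$ and $\beta K>1$. On $[0,1-1/K]$,
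\[ \Phi(x)=z+\log\Big(1-\alpha+\frac x{1+\theta}\Big),\qquad\Phi'(x)=\frac1{x+1/K}. \]
Every $x^*\in(0,\beta-1/K)$ is a fixed point for one income $z$, and it satisfies $\beta\Phi'(x^*)>1$. It acts as a tipping point, reminiscent of the thresholds in the growth model of \citet{Skiba1978}: the iterates of $\Phi$ tend to $+\infty$ from any larger surplus and to $-\infty$ from any smaller one. By Theorem \ref{thm:minimax} b), the cost of capital at $x^*$ cannot be estimated locally uniformly in the mean at a rate faster than $n^{-\gamma_k/2}$, where
\[ \gamma_k=\frac{\log\beta}{\log(x^*+1/K)}<1. \]
Under Expected Shortfall, the same claims give a Lipschitz continuous $J$ and the rate $n^{-1/2}$ for every deterministic income.
\end{example}

\begin{remark}
Our results leave three questions open. The first is whether singular continuous claim distributions also yield every H\"older exponent below one under Expected Shortfall. The second is the exact worst-case exponent over all claim distributions for spectral risk measures other than Expected Shortfall. The third is whether the logarithm in the estimation rate for densities of bounded variation is needed.
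\end{remark}

\begin{thebibliography}{99}\small

\bibitem[B\"auerle and Glauner(2022)]{BauerleGlauner2022}
B\"auerle, N. and Glauner, A. (2022). Markov decision processes with recursive risk measures. \emph{European Journal of Operational Research}, 296(3):953--966.

\bibitem[Cai and Tan(2007)]{CaiTan2007}
Cai, J. and Tan, K.~S. (2007). Optimal retention for a stop-loss reinsurance under the VaR and CTE risk measures. \emph{ASTIN Bulletin}, 37(1):93--112.

\bibitem[Chi and Tan(2013)]{ChiTan2013}
Chi, Y. and Tan, K.~S. (2013). Optimal reinsurance with general premium principles. \emph{Insurance: Mathematics and Economics}, 52(2):180--189.

\bibitem[Embrechts et al.(2022)]{Embrechts2022}
Embrechts, P., Schied, A., and Wang, R. (2022). Robustness in the optimization of risk measures. \emph{Operations Research}, 70(1):95--110.

\bibitem[Glauner(2020)]{Glauner2020}
Glauner, A. (2020). Dynamic reinsurance in discrete time minimizing the insurer's cost of capital. arXiv:2012.09648.

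\bibitem[Hinderer(2005)]{Hinderer2005}
Hinderer, K. (2005). Lipschitz continuity of value functions in Markovian decision processes. \emph{Mathematical Methods of Operations Research}, 62:3--22.

\bibitem[Maran et al.(2023)]{Maran2023}
Maran, D., Metelli, A.~M., and Restelli, M. (2023). Tight performance guarantees of imitator policies with continuous actions. \emph{Proceedings of the AAAI Conference on Artificial Intelligence}, 37. arXiv:2212.03922.

\bibitem[Skiba(1978)]{Skiba1978}
Skiba, A.~K. (1978). Optimal growth with a convex-concave production function. \emph{Econometrica}, 46(3):527--539.

\bibitem[Tsybakov(2009)]{Tsybakov2009}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer, New York.

\bibitem[Wang and B{\o}lviken(2019)]{WangBolviken2019}
Wang, Y. and B{\o}lviken, E. (2019). How much is optimal reinsurance degraded by error? arXiv:1912.04175.

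\bibitem[Zhou et al.(2024)]{Zhou2024}
Zhou, Y., Song, Y., and Y\"uksel, S. (2024). Robustness to model approximation, model learning from data, and sample complexity in Wasserstein regular MDPs. arXiv:2410.14116.

\end{thebibliography}
\end{document}
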